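# The Approximability of Robust Interpretable Surrogates for Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A small decision tree can replace an optimization algorithm by reading a few costs and proposing a solution. Goerigk, Hartisch and Merten introduced the problem of finding such a tree when the costs may be misread within a budget, and they left performance guarantees as an open problem.

We determine the best guarantee that is possible in polynomial time, assuming P ≠ NP. For a local budget and any fixed depth $D$, it is exactly $2^D$. It is attained by a method that only calls the nominal solver. The same method is optimal for every $\sigma\ge1$ if the tree we compare with must withstand a $\sigma$ times larger budget. The best factor is then $\exp(\Theta(\min\{D^2/\sigma,\,D/\sqrt\sigma\}))$. Near-optimal trees can therefore be found efficiently once $\sigma$ is of order $D^2$, and not before. If the returned tree may have quasi-polynomial depth, this threshold drops to order $D$, and no further depth improves this order. For a global budget, no constant factor is possible even at depth one.

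## 1 Introduction

### 1.1 Motivation

People who carry out optimized decisions often cannot follow how a solver arrived at them. An interpretable surrogate replaces the solver by a shallow decision tree, whose splits query single costs and whose leaves contain feasible solutions [2]. Such a tree is vulnerable to errors of observation, since a slightly misread cost can lead to a very different solution.

Goerigk, Hartisch and Merten [1] therefore optimize the tree against worst-case perturbations of the observations, while evaluating its solutions with the true costs. Their experiments show that this pays off, but also that it is expensive. The exact method often fails to finish within an hour on $4\times4$ grids with five samples, and the heuristics have no guarantee.

Without perturbations, an optimal tree of fixed depth can be found with polynomially many calls to a solver for the underlying problem. We ask how much of this survives in the robust setting. Since a budget is rarely known precisely, we also ask what can be gained by comparing with trees that were built for a larger budget.

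### 1.2 Motivating Example

Suppose that one of three items must be selected and that the historical samples are as follows.

| | item 1 | item 2 | item 3 |
|---|---|---|---|
| $c_1$ | 0 | 9 | 9 |
| $c_2$ | 10 | 1 | 10 |
| $c_3$ | 5 | 5 | 3 |

Consider the tree that selects item 1 if its observed cost is at most 5, and item 2 otherwise. Let each observation be perturbed by at most 1. The first two samples receive their optimal solutions. The third can be sent to either leaf and loses $\max\{2,2\}=2$ against its optimum.

This maximum couples the two leaves. If we instead charge a sample for *every* solution it can reach, each leaf becomes a separate nominal problem. The price is double counting, as the tree is now scored with $2+2=4$.

The same tree also loses only 2 under the larger budget 3, which leaves room to move its threshold. With threshold 7 and budget 1, every sample reaches one leaf, and the score is exact. If samples were spread over the whole interval, some double counting would remain for every threshold. We show that the amount of double counting that cannot be avoided equals the best approximation factor of any efficient algorithm.

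### 1.3 Related Work

The closest work is [1]. It proves by a reduction from partition that assigning solutions to the leaves of a fixed tree is NP-hard, which leaves approximability open. Nominal tree surrogates are studied in [2, 4], and more recent work considers sparse linear surrogates [3] and exact trees with linear splits [5]. Perturbed features have been treated for classification trees [7] and for predict-then-optimize models [6]. We are not aware of an earlier approximation guarantee or inapproximability result for the problem of [1].

Comparing with a larger perturbation radius is called *tolerance* by Ashtiani, Pathak and Urner [9, 10]. They use it, together with smoothing and rounding to a grid, to bound the sample complexity of robust classification. Here it governs computational complexity.

Several of our tools are known. Replacing a maximum by a sum is standard in min-max optimization [11], and dynamic programming for separable tree objectives is treated in [8]. Khodaverdian et al. [12] use Feige's multi-prover system [13] to show that a union of $k$ shortest paths is the best possible approximation for a temporal Steiner problem. Our reduction builds on this idea and adds decoy questions in the style of Feige and Kilian [14].

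Shifted grids go back to Hochbaum and Maass [15]. Partitions in which small balls meet few cells are studied in [16], and the advantage of non-cubical cells for stable rounding in [17]. Section 3.2 combines randomized smoothing [18], a smooth form of systematic resampling [19] and exponential clocks [20].

### 1.4 Contribution and Structure of the Paper

**Contribution of this paper.** We give one algorithm for the local budget and prove that its guarantee is best possible. This holds for every depth $D$ of the comparison tree, every depth $D'\ge D$ of the returned tree, and every ratio $\sigma\ge1$ between their budgets. The guarantee applies to arbitrary feasible sets and to the regret, which is more demanding than the total cost. The matching hardness holds already for the total cost of shortest paths in grid graphs. For fixed $\varepsilon\in(0,1]$ we obtain the following picture.

| Depth of returned tree | Best factor for $\sigma=1$ | Ratio $\sigma$ needed for factor $1+\varepsilon$ |
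|---|---|---|
| $D$ | $2^D$ | $\Theta(D^2)$ |
| quasi-polynomial in $D$ | $2^D$ | $\Theta(D)$ |
| unrestricted | $2^D$ | $\Theta(D)$ |

We also show that the global budget admits no constant factor. The two uncertainty sets thus differ in approximability, although their objective values are strongly correlated in the experiments of [1].

**Course of the work.** Section 2 states the main theorem and presents the algorithm. Section 3 bounds its guarantee from above. Section 4 contains the hardness results and lower bounds, and Section 5 concludes.

## 2 Robust Interpretable Surrogates

### 2.1 Problem Formulation and Main Result

We are given a nonempty compact set $\mathcal X\subseteq\mathbb R^n$, rational samples $c_1,\dots,c_N$, and a rational budget $\Gamma>0$. A *nominal solver* minimizes a linear function over $\mathcal X$. Distances refer to the $\ell_1$-norm, and $B(z,r)$ is the closed ball of radius $r$ around $z$.

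A *structure* $S$ on $\mathbb R^d$ is a binary tree whose inner nodes test $y_i\le\theta$ and branch left if the test holds. We write $K$ for its set of leaves and $S(y)$ for the leaf reached by $y$. The points that reach a node $v$ form its *cell* $C_v$, a product of possibly unbounded intervals $(a,b]$. A *surrogate* $T$ is a structure on $\mathbb R^n$ with a solution from $\mathcal X$ at each leaf. By a tree of depth $\infty$ we mean an arbitrary map.

Let $r_j(x)=c_j^\top x-\min_{x'\in\mathcal X}c_j^\top x'\ge0$. Under the local budget, the robust cost and regret are
$$\operatorname{cost}_\Gamma(T)=\sum_{j\in[N]}\max_{y\in B(c_j,\Gamma)}c_j^\top T(y),\qquad \operatorname{reg}_\Gamma(T)=\sum_{j\in[N]}\max_{y\in B(c_j,\Gamma)}r_j(T(y)).$$
The robust interpretable tree problem of [1] is to minimize $\operatorname{cost}_\Gamma$ over surrogates of depth at most $D$. The two objectives differ by the sum of the nominal optima. If this sum is nonnegative, a factor $\rho\ge1$ for the regret implies the same factor for the cost. Under the global budget, considered in Section 4.3, the norms of all $N$ perturbations must sum to at most $\Gamma$.

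In [1], thresholds must lie in the range of the samples. We may ignore this restriction. Projection onto the bounding box of the samples fixes each sample and does not increase distances. Composing a tree with this projection removes the splits outside the range and does not increase any of the objectives.

Our results are expressed by a geometric quantity that does not involve $\mathcal X$.

**Definition 2.1.** A *configuration* consists of a structure $S$ of depth at most $D$ on some $\mathbb R^d$, finitely many rational points $z_j$, and weights $w_j\ge0$ with sum 1. For given $\sigma\ge1$, the *list* of $z_j$ is $K_j=S(B(z_j,\sigma))$.

A *labeling* $\varphi:\mathbb R^d\to K$ is *admissible* if $\varphi(B(z_j,1))\subseteq K_j$ for all $j$. Its *overlap* is $\sum_jw_j\,|\varphi(B(z_j,1))|$.

For $1\le D\le D'\le\infty$, let $\alpha(D,D',\sigma)$ be the supremum, over all configurations, of the least overlap of an admissible labeling computed by a tree of depth at most $D'$. Several leaves of that tree may carry the same label.

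Since $S$ itself is admissible, we have $1\le\alpha\le2^D$.

**Theorem 2.2 (main result).** Let $1\le D\le D'\le\infty$, $\sigma\ge1$ and $\alpha=\alpha(D,D',\sigma)$.

**(a)** For fixed finite $D'$, there is a polynomial-time algorithm with access to a nominal solver that returns a surrogate $T$ of depth at most $D'$ with
$$\operatorname{reg}_\Gamma(T)\le\alpha\cdot\operatorname{reg}_{\sigma\Gamma}(T^*)$$
for every surrogate $T^*$ of depth at most $D$. The algorithm does not depend on $D$ or $\sigma$.

**(b)** Let $1\le\rho<\alpha$. For shortest paths in grid graphs with nonnegative costs, it is NP-hard to distinguish the following cases:

- Some $T^*$ of depth at most $D$ has $\operatorname{cost}_{\sigma\Gamma}(T^*)\le1$.
- Every $T$ of depth at most $D'$ has $\operatorname{cost}_\Gamma(T)>\rho$.

**(c)** We have $\alpha(D,D',1)=2^D$ for all $D'$. With $m=\min\{D^2/\sigma,D/\sqrt\sigma\}$,
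$$m/4800\le\ln\alpha(D,D,\sigma)\le3m.$$

**(d)** We have $\ln\alpha(D,D',\sigma)\ge D/(1000\sigma)$ for all $D'$. If $\sigma\ge200(D+\ln\sigma)$, then for some $D'\le\sigma^{O(\log^2(2D))}$,
$$\alpha(D,D',\sigma)\le1+30\,\frac{D+\ln\sigma}{\sigma}.$$

The case $D'=D$, $\sigma=1$ is the original problem. The value $\operatorname{cost}_\Gamma$ of a given tree can be computed in polynomial time, so (b) shows that the factor in (a) cannot be improved unless P = NP. We have not optimized the numerical constants.

### 2.2 Solution Approach

The algorithm H$_{\rm sum}$ charges each sample once for every solution it can reach.

**Algorithm H$_{\rm sum}$.**

1. Enumerate the structures of depth at most $D'$. For each shape and choice of queried items, one representative is enough for each possible pattern of which samples can reach which leaves with budget $\Gamma$.
2. For each structure, enumerate the partitions of its leaves into classes.
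3. For each class, let $J$ be the set of samples that can reach one of its leaves. Assign a minimizer of $(\sum_{j\in J}c_j)^\top x$ over $\mathcal X$ to all leaves of the class.
4. Return the surrogate with the least $\operatorname{cost}_\Gamma$.

*Proof of Theorem 2.2(a).* For fixed $D'$ there are polynomially many shapes and choices of items, and each has a constant number of partitions. Fix one such choice, where node $v$ tests item $i(v)$ against $\theta_v$.

Sample $j$ can reach a leaf if and only if its cell is nonempty and either has distance less than $\Gamma$ from $c_j$, or has distance exactly $\Gamma$ and this distance is attained. This is determined by the signs of the affine functions
$$\theta_u-\theta_v,\qquad\theta_v-c_{j,i(v)},\qquad\sum_v e_v(\theta_v-c_{j,i(v)})-\Gamma\quad(e_v\in\{-1,0,1\}).$$
These define $O(N)$ hyperplanes in a space of fixed dimension. A rational point from every face of their arrangement can be found in polynomial time [21]. This implements Step 1.

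Let $T^*$ have structure $S$ and solutions $x_k^*$. Put $K_j=S(B(c_j,\sigma\Gamma))$ and $w_j=\max_{k\in K_j}r_j(x_k^*)$, so that $\sum_jw_j=\operatorname{reg}_{\sigma\Gamma}(T^*)$. After scaling the coordinates and weights, Definition 2.1 gives a labeling $\varphi$ of depth at most $D'$ with
$$\varphi(B(c_j,\Gamma))\subseteq K_j\quad\text{and}\quad\sum_jw_j|\varphi(B(c_j,\Gamma))|\le\alpha\sum_jw_j.$$
If all weights vanish, take $\varphi=S$.

The algorithm considers a representative of the structure of $\varphi$, with the leaves partitioned by label. Let $J_k$ and $x_k$ be the sample set and solution of class $k$. Then $x_k$ minimizes $\sum_{j\in J_k}r_j$. Since regrets are nonnegative,
$$\operatorname{reg}_\Gamma(T)\le\sum_k\sum_{j\in J_k}r_j(x_k)\le\sum_k\sum_{j\in J_k}r_j(x_k^*)\le\sum_jw_j|\varphi(B(c_j,\Gamma))|\le\alpha\operatorname{reg}_{\sigma\Gamma}(T^*).\qquad\square$$

If the splits come from a finite candidate set $\Theta$, as in the master problem of [1], there is a faster variant. For a box $C$, define
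$$V_0(C)=\min_{x\in\mathcal X}\sum_{j:\,B(c_j,\Gamma)\cap C\ne\emptyset}r_j(x),$$
$$V_t(C)=\min\Big\{V_0(C),\ \min_{(i,\theta)\in\Theta}\big[V_{t-1}(C\cap\{y_i\le\theta\})+V_{t-1}(C\cap\{y_i>\theta\})\big]\Big\}.\tag{1}$$
Evaluating $V_D(\mathbb R^n)$ takes $N+O((2|\Theta|)^D)$ nominal solves. The resulting tree has regret at most $V_D(\mathbb R^n)$, which is at most $2^D$ times the regret of any depth-$D$ surrogate with splits in $\Theta$.

## 3 Performance Guarantees

Suppose that for every structure $S$ we can construct a random labeling $\varphi$ such that, for every point $z$,
$$\varphi(B(z,1))\subseteq S(B(z,\sigma))\ \text{ always},\qquad\mathbb E|\varphi(B(z,1))|\le a.$$
Averaging over the points of a configuration then gives $\alpha\le a$. We present two such constructions.

### 3.1 Keep the Depth, Move the Thresholds

Only the coordinates tested on the path of a point determine its leaf. Hence, for $S$ of depth at most $D$,
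$$\|y-y'\|_\infty\le\delta\quad\Longrightarrow\quad S(y')\in S(B(y,D\delta)).\tag{2}$$

**Theorem 3.1.** For $\sigma>1$,
$$\alpha(D,D,\sigma)\le\Lambda_D(\sigma):=\sum_{r=0}^D\binom Dr\frac1{r!}\Big(\frac D{\sigma-1}\Big)^r\le\exp\Big(\min\Big\{\frac{D^2}{\sigma-1},\frac{2D}{\sqrt{\sigma-1}}\Big\}\Big).$$

*Proof.* Let $h=2(\sigma-1)/D$. Divide each coordinate axis into intervals $(a,a+h]$, using independent uniform shifts. Let $R(y)$ replace every coordinate by the midpoint of its interval, and put $\varphi=S\circ R$. This is the structure $S$ with modified thresholds. By (2), we have $\varphi(B(z,1))\subseteq S(B(z,\sigma))$.

We show by induction on $D$ that, for all $S$, $z$ and $t\ge0$,
$$\mathbb E|(S\circ R)(B(z,t))|\le F_D(t):=\sum_{r=0}^D\binom Dr\frac{(2t/h)^r}{r!}.$$
This is clear if $S$ is a single leaf. Otherwise, let the root test coordinate $i$, and condition on the shift of this coordinate.

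For an interval $I$ of this coordinate, let $d_I$ be its distance from $z_i$. Fixing coordinate $i$ to the midpoint of $I$ gives a structure $S_I$ of depth at most $D-1$ that does not test $i$. Then
$$(S\circ R)(B(z,t))\subseteq\bigcup_{I:\,d_I\le t}(S_I\circ R)(B(z,t-d_I)).$$
The other shifts are still independent and uniform, so the induction hypothesis applies to each $S_I$. One interval contains $z_i$. Every other interval corresponds to its endpoint nearest to $z_i$, and these endpoints have intensity $1/h$ on either side. The expected number of labels is thus at most
$$F_{D-1}(t)+\frac2h\int_0^tF_{D-1}(t-u)\,du=F_D(t),$$
by Pascal's rule.

Finally, $F_D(1)=\Lambda_D(\sigma)$. With $b=D/\sqrt{\sigma-1}$, this is at most $\sum_rb^{2r}/(r!)^2\le\min\{e^{b^2},e^{2b}\}$. $\square$

For $\sigma\ge2$ this gives $\ln\alpha(D,D,\sigma)\le3m$. For $\sigma<2$, the same bound follows from $\alpha\le2^D$ and $m\ge D/2$. This proves the upper bound in Theorem 2.2(c). The faster variant of the algorithm achieves almost the same guarantee.

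**Corollary 3.2.** Let $\Theta$ contain the splits $(i,\theta)$ for which $\theta$ is a multiple of $\Gamma/D$ within distance $2\Gamma$ of some $c_{j,i}$. Then $|\Theta|\le nN(4D+1)$. For every $\sigma>2$ and every $T^*$ of depth at most $D$, recursion (1) returns a tree $T$ with $\operatorname{reg}_\Gamma(T)\le\Lambda_D(\sigma/2)\operatorname{reg}_{\sigma\Gamma}(T^*)$.

*Proof.* Apply the construction above to the structure of $T^*$ with radii $2\Gamma$ and $\sigma\Gamma$. Then round the thresholds down to multiples of $\Gamma/D$, which is equivalent to rounding the input up to such multiples. By (2), every leaf now reachable with budget $\Gamma$ was reachable with budget $2\Gamma$ before.

If a threshold is more than $2\Gamma$ away from all sample values, move it towards the nearest one in steps of $\Gamma/D$ until it belongs to $\Theta$. This does not change the test on any ball $B(c_j,\Gamma)$. The resulting structure is considered in (1), and its leaves have distinct labels. The estimate in the proof of Theorem 2.2(a) applies. $\square$

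### 3.2 Increase the Depth, Resample the Paths

In Theorem 3.1, each of the $D$ splits on a path is ambiguous with probability about $D/\sigma$. To avoid paying this $D$ times, the ambiguities must occur together. Comparing all leaves at once achieves this, but it can require reading $2^D-1$ coordinates. We therefore compare a small set of paths, obtained by thinning out path segments of lengths $2,4,8,\dots$

**Theorem 3.3.** If $\sigma\ge200(D+\ln\sigma)$, then $\alpha(D,D',\sigma)\le1+30(D+\ln\sigma)/\sigma$ for some $D'\le\sigma^{O(\log^2(2D))}$.

*Proof.* Remove from $S$ all splits with an impossible outcome, so that every cell has positive volume. Let $P=2^L$ satisfy $D<P\le2D$. Extend the leaves by chains of nodes with one child until every leaf has depth $P$. Set
$$\lambda=\frac{2(D+\ln\sigma)}\sigma\le\frac1{100},\qquad\tau=e^{-\lambda\sigma/2}=\frac{e^{-D}}\sigma,\qquad\kappa=\frac1{2P},\qquad\vartheta=\frac{\kappa}{(\sigma P)^{L+1}}.$$

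*Step 1: Edge weights.* Let $G(t)=1/(1+e^{-t})$, and let $\zeta$ have independent coordinates with $\Pr(\zeta_i\le t)=G(\lambda t)$. Put $\pi_v(y)=\Pr(y+\zeta\in C_v)$. For an edge $e$ from $u$ to its child $v$, put $p_e=\pi_v/\pi_u$. The weights leaving an inner node sum to 1. Since $G(-t)\le e^{-t}$, every leaf $k$ satisfies
$$\pi_k(y)\le e^{-\lambda\operatorname{dist}(y,C_k)}.\tag{3}$$

We have
$$\Pr(a<t+\zeta_i\le b)=G(\lambda(b-t))\,G(\lambda(t-a))\,(1-e^{-\lambda(b-a)}).$$
Its logarithmic derivative in $t$ is $\lambda[G(\lambda(a-t))-G(\lambda(t-b))]$. The two terms in brackets are the probabilities of missing the interval on either side, so they sum to at most 1. A split increases one of them and leaves the other unchanged.

Thus $p_e$ is a monotone function of a single coordinate, and along any path we have $\sum_e|\partial_i\ln p_e|\le\lambda$ for each $i$. Integration gives
$$\sum_{e\text{ on the path}}|\ln p_e(y)-\ln p_e(z)|\le\lambda\|y-z\|_1.\tag{4}$$

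To *inspect* an edge at $y$, compare $p_e(y)$ with the levels $e^{-t\lambda/P}$ for $t=1,\dots,\lceil\sigma P/2\rceil$. By monotonicity and continuity, this takes at most $\sigma P$ univariate splits, where ties may be resolved either way. The inspection either certifies $p_e(y)\le\tau$, in which case the edge is *dropped*, or yields a number $q_e(y)\in[e^{-\lambda/P}p_e(y),\,p_e(y)]$.

*Step 2: Resampling.* The function $f(u)=\kappa(1+\kappa Lu)^{-1-1/L}$ is a decreasing probability density on $[0,\infty)$. For $w>0$ and $U$ uniform on $[0,1]$, define
$$R_U(w)=\sum_{t=0}^\infty f\big((U+t)/w\big).$$
It has the following properties.

- (i) $\mathbb ER_U(w)=w$ and $\operatorname{Var}R_U(w)\le2\kappa w$.
- (ii) $|\ln R_U(w)-\ln R_U(w')|\le(1+1/L)\,|\ln w-\ln w'|$.
- (iii) $\mathbb E[R_U(w)\mathbf 1_{R_U(w)<\vartheta}]\le w/(\sigma P)$.

The mean in (i) follows by integration. Moreover, $R_U(w)$ decreases in $U$ and $R_0(w)-R_1(w)=\kappa$. Hence $|R_U(w)-w|\le\kappa$, and the variance is at most $\kappa\,\mathbb E|R_U(w)-w|\le2\kappa w$. Property (ii) holds for each summand because $|uf'(u)/f(u)|\le1+1/L$, and thus for the sum. In (iii) every summand is below $\vartheta$, so the expectation is at most $w\int_{f<\vartheta}f=w(\vartheta/\kappa)^{1/(L+1)}$.

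A *segment of level* $\ell\in\{0,\dots,L\}$ is a downward path of $2^\ell$ edges that starts at a depth divisible by $2^\ell$. We identify each leaf with its segment of level $L$. Draw an independent uniform $U_s$ for every segment $s$ of positive level. Given positive edge weights $q$, define
$$W_e(q)=q_e,\qquad W_s(q)=R_{U_s}\big(W_{s'}(q)W_{s''}(q)\big),$$
where $s'$ and $s''$ are the two halves of $s$.

For the analysis, fix a point $z$ and write $W_s=W_s(p(z))$. By independence and (i), $\mathbb EW_s=\prod_{e\in s}p_e(z)$. The total weight of the level-$\ell$ segments starting at a given node therefore has mean 1.

Let $v_\ell$ be the largest second moment of such a total. Conditioning on the first halves and applying Minkowski's inequality shows that the second moment before the last resampling is at most $v_{\ell-1}^2$. By (i), resampling adds at most $2\kappa$. So $v_0=1$ and $\ln v_\ell\le2\ln v_{\ell-1}+2\kappa$, which gives
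$$\mathbb E\sum_kW_k=1,\qquad\mathbb E\Big(\sum_kW_k\Big)^2\le e^{2\kappa P}=e.\tag{5}$$

Let $y\in B(z,1)$, and let $s$ have no dropped edge at $y$. By (4), $\sum_{e\in s}|\ln q_e(y)-\ln p_e(z)|\le2\lambda$. Since $(1+1/L)^L<3$, property (ii) yields
$$e^{-6\lambda}W_s\le W_s(q(y))\le e^{6\lambda}W_s.\tag{6}$$
Note that $e^{6\lambda}<2$.

*Step 3: A single trial.* At input $y$, an edge *survives* if it is not dropped. A longer segment $s$ survives if both halves survive and $W_s(q(y))\ge\vartheta/2$. We list the surviving segments from a node recursively, by listing the surviving first halves and then the surviving second halves from each of their endpoints.

A *trial* lists the surviving leaves in this way. It is aborted if it needs more than $Q=2\sigma^2(1+4/\vartheta)^L$ inspections. Leaf $k$ receives the score $W_k(q(y))$ if the trial is not aborted, $k$ survives, and the product of the $q_e(y)$ on its path is at least $\tau$. Otherwise its score is 0.

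Consider the same recursion with no edge dropped and with the survival test $W_s\ge\vartheta/4$. Let $Z$ be its number of inspections. By (6), $Z$ bounds the number of inspections needed at every $y\in B(z,1)$. Each list in this recursion has expected length at most $4/\vartheta$, and the work on second halves is independent of the first halves. Hence $\mathbb EZ\le2(1+4/\vartheta)^L$, and $\Pr(Z>Q)\le\sigma^{-2}$.

Call a leaf $k$ *safe* if

1. $Z\le Q$,
2. $\pi_k(z)>2\tau$, and
3. $W_s\ge\vartheta$ for all $P-1$ segments of positive level on its path.

By (4) and (6), a safe leaf has score at least $e^{-6\lambda}W_k$ throughout $B(z,1)$. Every leaf has score at most $e^{6\lambda}W_k$ there.

We bound the expected total weight $W_k$ of the leaves that violate each condition. For the first it is at most $\sqrt e/\sigma$, by (5) and Cauchy–Schwarz. For the second it is at most $2^{D+1}\tau\le2/\sigma$. For the third, condition on the variables $U$ inside a segment $s$ on the path to $k$. The conditional mean of $W_k$ is $W_s$ times the product of the remaining $p_e(z)$. By (iii),
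$$\mathbb E[W_k\mathbf 1_{W_s<\vartheta}]\le\pi_k(z)/(\sigma P),$$
and summing over $s$ and $k$ gives at most $1/\sigma$. The total weight $X$ of the safe leaves therefore satisfies $\mathbb EX\ge1-5/\sigma$ and $\mathbb EX^2\le e$.

*Step 4: Choosing the label.* Run $M=\lceil6\sigma^3\rceil$ independent trials, and let $A_k(y)$ be the average score of leaf $k$. Draw independent standard exponential variables $\eta_k$. Let $\varphi(y)$ be the first leaf that maximizes $A_k(y)/\eta_k$. If all scores vanish, let $\varphi(y)=S(y)$.

Once the random variables are fixed, $\varphi$ is computed by a tree of depth at most $MQ\sigma P+D=\sigma^{O(L^2)}$, since $P\le\sigma$. A leaf with positive score has $\pi_k(y)\ge\tau$. By (3), its cell is within distance $\sigma/2$ of $y$. Thus $\varphi(B(z,1))\subseteq S(B(z,\sigma))$.

Let $A_k^+$ be the average of $e^{6\lambda}W_k$ over the trials, and let $A_k^-$ be the average of $e^{-6\lambda}W_k\mathbf 1_{k\text{ safe}}$. Then $A_k^-\le A_k(y)\le A_k^+$ on $B(z,1)$. Since $X\ge0$, we have $\mathbb Ee^{-tX}\le\exp(-t\mathbb EX+et^2/2)$ for $t\ge0$. Chernoff's method shows that
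$$\sum_kA_k^-\ge e^{-6\lambda}(1-6/\sigma)\tag{7}$$
fails with probability at most $\exp(-M/(2e\sigma^2))\le e^{-\sigma}\le2^{-D}/\sigma$.

Condition on trials that satisfy (7). A label $k$ can occur in $B(z,1)$ only if $A_k^+/\eta_k\ge A_l^-/\eta_l$ for all $l\ne k$. This has probability
$$\frac{A_k^+}{A_k^++\sum_{l\ne k}A_l^-}\le\frac{A_k^+}{\sum_lA_l^-}.$$
There are at most $2^D$ labels, and $\mathbb E\sum_kA_k^+=e^{6\lambda}$. Using $\lambda\le1/100$ and $1/\sigma\le\lambda/12$, we conclude that
$$\mathbb E|\varphi(B(z,1))|\le\frac{e^{12\lambda}}{1-6/\sigma}+\frac1\sigma\le1+15\lambda.\qquad\square$$

## 4 Complexity

### 4.1 No Efficient Algorithm Has a Better Guarantee

The sum used by H$_{\rm sum}$ overestimates the maximum when different solutions are expensive on the same samples. We first show that it is hard to decide whether such solutions exist. We use the following consequence of the PCP theorem [22] and parallel repetition [23]; see [13] for the regular form.

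**Label cover.** For every $\delta>0$ there are finite sets $\Sigma_U,\Sigma_V$ for which the following problem is NP-hard. We are given a biregular bipartite graph $(U,V,F)$ and maps $\psi_f:\Sigma_U\to\Sigma_V$ for $f\in F$. A labeling of the vertices satisfies $f=(u,v)$ if $\psi_f$ maps the label of $u$ to the label of $v$. The task is to distinguish whether some labeling satisfies all edges or every labeling satisfies at most a fraction $\delta$.

**Lemma 4.1.** Fix $\varepsilon>0$ and a finite set $K$ of at least two *types*. An instance consists of disjoint item sets $I_k$, $k\in K$, each divided into $p$ groups of a common size, and of nonnegative rational vectors $a_\omega$ on their union with $\sum_\omega a_\omega=\frac1p\mathbf 1$. A *selection of type $k$* is the incidence vector of any $p$ items from $I_k$. It is NP-hard to distinguish the following cases.

- **Yes.** There are selections $x_k$ of type $k$, each with one item per group, such that $a_\omega^\top x_k$ is independent of $k$ for every $\omega$.
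- **No.** Any two selections $x,x'$ of different types satisfy $\sum_\omega\min\{a_\omega^\top x,a_\omega^\top x'\}\le\varepsilon$.

*Proof.* Choose integers $t\ge36/\varepsilon^2$ and $M\ge6/\varepsilon$, and start from label cover with $\delta=\varepsilon/(3t^2)$.

A *basic question* of type $k$ is a tuple of vertices indexed by $K$, with a vertex from $U$ at position $k$ and vertices from $V$ elsewhere. An *answer* gives a label to each position. An edge tuple $f\in F^K$ determines a basic question $q_k(f)$ by taking the appropriate endpoints. An answer to $q_k(f)$ *projects* to a tuple in $\Sigma_V^K$ by applying $\psi_{f_k}$ at position $k$.

A *question* of type $k$ is an $M$-tuple of basic questions of that type. Each question defines one group of $I_k$, whose items are the $M$-tuples of answers. The number $p$ of groups and their size do not depend on $k$.

A random *test* $\xi$ consists of a uniform index $i\in[M]$, a uniform $f\in F^K$, and a question $Q_k$ of every type. Component $i$ of $Q_k$ is $q_k(f)$. All other components are independent uniform decoys. By biregularity, each $Q_k$ is uniform.

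For a test $\xi$ and $b\in\Sigma_V^K$, let $a_{\xi,b}$ equal $\Pr(\xi)$ on those items of the groups $Q_k$ whose $i$-th answer projects to $b$, and 0 elsewhere. These vectors sum to $\frac1p\mathbf 1$, and the construction has polynomial size.

If a labeling satisfies all edges, answer every question according to it. In each test all types then have the same projection, which gives the Yes case.

Now suppose that no labeling satisfies more than a fraction $\delta$. Let $x,x'$ have types $k\ne l$. Let $g=g(Q_k)$ and $g'=g'(Q_l)$ be the numbers of selected items in the two groups of the test, so that $\mathbb Eg=\mathbb Eg'=1$. Let $n_b$ and $n_b'$ count those that project to $b$. We must bound $\mathbb E\sum_b\min\{n_b,n'_b\}$.

*Tests with $g,g'\le t$.* From every group, independently of the test, pick a uniformly random selected item, or an arbitrary item if none is selected. Fix these picks, the index $i$, the decoys, and all edges except $f_k$. Position $k$ of the two $i$-th answers then defines a labeling of $U$ and a labeling of $V$. The projections can only agree if this labeling satisfies $f_k$, which has probability at most $\delta$. For a test with $g,g'\le t$, the quantity $\sum_b\min\{n_b,n_b'\}\le\sum_bn_bn_b'$ is at most $t^2$ times the probability that the picks agree on this test. These tests contribute at most $t^2\delta$.

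*The remaining tests.* For a function $\Phi$ of a uniform question, let $\Phi_i$ be its conditional mean given component $i$, minus its mean. The $\Phi_i$ are orthogonal projections of $\Phi$ onto mutually orthogonal subspaces, so $\sum_i\|\Phi_i\|_2^2\le\|\Phi\|_2^2$. Independence of the decoys and Cauchy–Schwarz give
$$\operatorname{Cov}(\Phi(Q_k),\Psi(Q_l))=\frac1M\sum_i\mathbb E\big[\Phi_i(q_k(f))\Psi_i(q_l(f))\big]\le\frac{\|\Phi\|_2\|\Psi\|_2}M.$$
Take $\Phi=\sqrt g\,\mathbf 1_{g>t}$ and $\Psi=\sqrt{g'}$. Both have norm at most 1, and $\mathbb E\Phi\le t^{-1/2}$. Since $\sum_b\min\{n_b,n_b'\}\le\sqrt{gg'}$, the tests with $g>t$ contribute at most $t^{-1/2}+1/M$. The same holds for $g'>t$.

The total is at most $t^2\delta+2t^{-1/2}+2/M\le\varepsilon$. $\square$

We now turn an arbitrary configuration into a hard instance, using its leaves as types.

*Proof of Theorem 2.2(b).* Choose a configuration on $\mathbb R^d$ in which every admissible labeling of depth at most $D'$ has overlap at least $\beta>\rho$. The least overlap is a minimum of finitely many linear functions of the weights, so we may take the weights to be rational. This configuration is a constant of the reduction. Choose $\varepsilon>0$ with $\beta-4^D\varepsilon>\rho$, and take an instance of Lemma 4.1.

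*Step 1: A small reserve.* We claim that there are a structure $S'$ with the same shape as $S$ and a number $\sigma'>\sigma$ such that $S'(B(z_j,\sigma'))\subseteq K_j$ for all $j$.

Number the inner nodes in the order left subtree, node, right subtree. Increase the threshold of node $t$ by $\eta2^{-t}$ for a small $\eta>0$. On any path, each node with a right turn has a smaller number than each node with a left turn. Its shift thus exceeds the sum of the shifts at all left turns.

Let $k\notin K_j$. If $C_k$ is empty, it stays empty, because its lower bounds rise by more than its upper bounds. If its distance from $z_j$ exceeds $\sigma$, this remains true for small $\eta$. Otherwise the distance equals $\sigma$ and is not attained. Then some coordinate of $z_j$ lies at or below the strict lower bound of $C_k$, which stems from a right turn. The distance in this coordinate grows by at least the shift of that turn. The other coordinates together lose at most the shifts of the left turns.

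In every case, the new cell is empty or has distance greater than $\sigma$ from $z_j$. There are finitely many pairs $(j,k)$, so the claim follows.

*Step 2: The graph.* Edges point north and east, and we seek a path from the southwest to the northeast corner. Each edge is an *item*, *free* or *blocked*.

Every type receives its own band of $p+1$ consecutive rows. Reserve $p$ consecutive blocks of interior columns, each as wide as a group. The items of the $t$-th group of a type are the north edges in block $t$ from the $t$-th row of its band to the next.

All north edges in the first and last column are free, as are all east edges between interior columns. For each band, we also free the east edge that leaves the first column in its bottom row and the east edge that enters the last column in its top row. All other edges are blocked. We add rows and interior columns so that the grid is square and has at least $d$ blocked edges. We call $d$ of them *signals*.

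A path without blocked edges crosses exactly one band and uses one item from each of its groups. Every such choice of items is possible.

*Step 3: The samples.* Let $H=2^D$. There is one sample for each pair $(j,\omega)$, with the following costs.

- The items have cost vector $w_ja_\omega$, with $H$ added for each item whose type is not in $K_j$.
- The signals have cost vector $H'\mathbf 1+\mu z_j$.
- The other blocked edges cost $H$, and the free edges cost 0.

Fix a rational $\gamma>0$ with $(1+\gamma)\sigma\le\sigma'$, and put $\Gamma=(1+\gamma)\mu$. Choose $\mu$ so large that the item costs of each sample sum to at most $\gamma\mu$. Then choose $H'$ so large that all signal costs are at least $H$.

*Step 4: The Yes case.* Apply $S'$ to the rescaled signals, and place the path of $x_k$ at leaf $k$. Since $\sigma\Gamma/\mu\le\sigma'$, sample $(j,\omega)$ can only reach leaves in $K_j$ with budget $\sigma\Gamma$. It pays the same amount $w_ja_\omega^\top x_k$ at each of them. The total is $\sum_jw_j=1$.

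*Step 5: The No case.* Suppose that $T$ has depth at most $D'$ and $\operatorname{cost}_\Gamma(T)\le\rho<H$. For $y\in\mathbb R^d$, consider the observation with all item costs zero, signal costs $H'\mathbf 1+\mu y$, and all other costs unchanged. Let $x(y)$ be the path that $T$ returns for it. The map $y\mapsto x(y)$ has depth at most $D'$.

If $y\in B(z_j,1)$, every sample $(j,\omega)$ can be perturbed into this observation within budget $\gamma\mu+\mu=\Gamma$. Hence $x(y)$ has no blocked edge, and its type belongs to $K_j$. Let $\varphi(y)$ be the type of $x(y)$, with a fixed arbitrary label for paths containing a blocked edge. Then $\varphi$ is admissible, so the numbers $t_j=|\varphi(B(z_j,1))|$ satisfy $\sum_jw_jt_j\ge\beta$.

Nonnegative numbers satisfy $\max_iu_i\ge\sum_iu_i-\sum_{i<i'}\min\{u_i,u_{i'}\}$. For each $j$, choose one path $x(y)$ with $y\in B(z_j,1)$ of each of the $t_j$ types. Apply the inequality to their values under $a_\omega$, and sum over $\omega$. This gives
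$$\operatorname{cost}_\Gamma(T)\ge\sum_jw_j\Big(t_j-\binom{t_j}2\varepsilon\Big)\ge\beta-4^D\varepsilon>\rho,$$
a contradiction. $\square$

### 4.2 Unavoidable Overlap

The following theorem completes the proof of Theorem 2.2.

**Theorem 4.2.** We have (i) $\alpha(D,\infty,1)\ge2^D$, (ii) $\ln\alpha(D,D,\sigma)\ge m/4800$, and (iii) $\ln\alpha(D,\infty,\sigma)\ge D/(1000\sigma)$.

*Proof.* Let $S$ test the sign of each coordinate of $\mathbb R^D$. Its leaves are the vectors $k\in\{-1,1\}^D$.

(i) Give weight 1 to the origin and weight 0 to the points $k/D+k_ie_i$ for all $k$ and $i$, where $e_i$ is the $i$-th unit vector. The unit ball around such a point contains $k/D$, and every leaf in its list has $i$-th entry $k_i$. Every admissible labeling therefore has $\varphi(k/D)=k$. All these points lie in $B(0,1)$, so the overlap is $2^D$.

For (ii) and (iii), let $s=\lceil4\sigma\rceil\in[4,5\sigma]$, $h=20s/D$ and $C=[-h,h]^D$. Divide $C$ into cubes of side $1/D$, and give their centers equal weights. Add *anchors* $Rk$ of weight zero, where $R>\max\{h,\sigma\}$ is an integer. The list of $Rk$ is $\{k\}$.

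Let $\varphi$ be admissible. Let $A_k$ be the closure of $\varphi^{-1}(k)\cap C$, and let $A_k^+$ be the set of points of $C$ at distance less than $1/2$ from $A_k$. Every point of a small cube is within distance $1/2$ of its center. Consequently,
$$\text{overlap of }\varphi\ \ge\ \frac{\sum_k\operatorname{vol}A_k^+}{\operatorname{vol}C}.$$
As the $A_k$ cover $C$, it suffices to bound $\operatorname{vol}A_k^+/\operatorname{vol}A_k$ from below whenever $\operatorname{vol}A_k>0$.

Reflect the coordinates so that $k=\mathbf 1$. By admissibility, each $y\in A_k$ has $\sum_i\max\{0,-y_i\}\le\sigma+1/2\le s$. Hence
$$\text{at most }D/10\text{ coordinates of }y\text{ are below }-h/2.\tag{8}$$

(ii) If $\varphi$ has depth at most $D$, the $2^D$ anchors occupy all of its leaves, one each. So $A_k$ is the closure of the intersection of $C$ with a box containing $R\mathbf 1$. That is, $A_k=\prod_i[t_i,h]$. By (8), at least $\lceil D/2\rceil$ coordinates have $t_i\ge-h/2$.

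Put $x=D/\sqrt{320s}$ and $r=\max\{1,\lfloor x\rfloor\}\le\lceil D/2\rceil$. Since $s\ge4$, we have $r\ge x/2\ge1/h$. Choose $r$ of the coordinates just mentioned, and replace their sides by $(t_i-\frac1{2r},t_i)$. The resulting boxes lie in $A_k^+$ and are disjoint from each other and from $A_k$. Thus
$$\frac{\operatorname{vol}A_k^+}{\operatorname{vol}A_k}\ge1+\binom{\lceil D/2\rceil}r\Big(\frac1{4rh}\Big)^r\ge1+\Big(\frac{2x^2}{r^2}\Big)^r.$$
This is at least $2^{x/2}$ if $x\ge1$, and at least $1+2x^2\ge e^{x^2}$ if $x<1$. Since $x\ge D/(40\sqrt\sigma)$, its logarithm is at least $\frac13\min\{x,x^2\}\ge m/4800$.

(iii) Let $t=1/(100s)$. Consider the increasing bijection of $[-h,h]$ with slope $1-3t$ on $[-h,-h/2]$ and slope $1+t$ on $[-h/2,h]$. Applied to all coordinates, it moves a point by at most $3htD/2=0.3$. It therefore maps $A_k$ into $A_k^+$. By (8), its Jacobian determinant is at least
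$$(1+t)^{0.9D}(1-3t)^{0.1D}\ge e^{Dt/2}\ge e^{D/(1000\sigma)}$$
almost everywhere on $A_k$. $\square$

Theorem 2.2(c) and (d) now identify the budget ratio needed for near-optimal trees.

**Corollary 4.3.** Let $0<\varepsilon\le1$ and assume P ≠ NP. The threshold for $\sigma$ beyond which a factor $1+\varepsilon$ is achievable in polynomial time is $\Theta(D^2/\varepsilon)$ for trees of depth $D$. For trees of unrestricted depth it is $\Omega(D/\varepsilon)$ and $O((D+\ln(1/\varepsilon))/\varepsilon)$. The upper bound is attained with depth quasi-polynomial in $D/\varepsilon$.

The hardness result in [1] concerns the selection problem, $\mathcal X=\{x\in\{0,1\}^n:\sum_ix_i=p\}$. Our reduction also applies there.

**Corollary 4.4.** Theorem 2.2(b) holds for the selection problem if $\sigma=1$ and $\rho<2^D$, and also if $D'=D$ and $\rho<e^{m/4800}$. For the leaf solution assignment problem of [1] with a local budget, in which the splits are given, the best factor is exactly $2^D$ unless P = NP.

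*Proof.* Keep only the items and signals in the reduction. The one difference is that a solution $x(y)$ may now mix types. Each of its types must still belong to every list $K_j$ with $y\in B(z_j,1)$.

In the configuration of Theorem 4.2(i), this forces $x(k/D)$ to be a selection of type $k$. The estimate in Step 5 applies to these $2^D$ selections. In the configuration of (ii), it forces the solution at anchor $Rk$ to be a selection of type $k$. These solutions occupy all leaves of the tree $y\mapsto x(y)$, so no mixing occurs.

For the last statement, use the first configuration and supply the rescaled structure $S'$, with rational $\eta$, as part of the input. Step 3 of H$_{\rm sum}$, with one class per leaf, attains the factor $2^D$. $\square$

### 4.3 The Global Budget

A global adversary can concentrate on the single most harmful sample. This makes the problem as hard as min-max optimization. We write $\operatorname{cost}^{\rm glob}_\Gamma$ for the worst-case total cost under the global budget.

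**Theorem 4.5.** Fix $\rho,\sigma\ge1$. Unless P = NP, no polynomial-time algorithm for the selection problem with nonnegative costs returns a tree $T$, of any depth, such that $\operatorname{cost}^{\rm glob}_\Gamma(T)\le\rho\operatorname{cost}^{\rm glob}_{\sigma\Gamma}(T^*)$ for all $T^*$ of depth one.

*Proof.* In the min-max selection problem we are given nonnegative vectors $d_1,\dots,d_q$ and seek $p$ items that minimize $\max_jd_j^\top x$. It has no constant-factor approximation unless P = NP [24].

Let $\mathrm{OPT}$ be its optimal value, and compute $v=\min_x\sum_jd_j^\top x$. Then $\mathrm{OPT}\le v\le q\,\mathrm{OPT}$, and we may assume $v>0$. Put $C=\lceil4\sigma\rho\rceil$, $H=(C+1)v$ and $\Gamma=2(v+\max_j\|d_j\|_1)$. Add $p$ dummy items and one signal item, and create the following samples.

| Sample | Original items | Each dummy | Signal |
|---|---|---|---|
| scenario $j\in[q]$ | $d_j$ | $0$ | $H+\Gamma/2$ |
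| anchor ($Cqp+1$ copies) | $0$ | $v/(qp)$ | $H$ |

Let $T^*$ split the signal at $H+\Gamma/4$, with an optimal min-max solution on the left and the dummies on the right. Unperturbed samples cost nothing. Budget $\sigma\Gamma$ moves at most $4\sigma$ samples across the threshold, and each then costs at most $\mathrm{OPT}$. The returned tree thus has $\operatorname{cost}^{\rm glob}_\Gamma(T)\le C\cdot\mathrm{OPT}\le Cv$.

Let $x$ be the solution that $T$ assigns to the anchor. It contains neither the signal nor a dummy, since the anchor copies alone would otherwise cost more than $Cv$. Any single scenario can be perturbed into the anchor within budget $\Gamma$. Hence $\max_jd_j^\top x\le C\cdot\mathrm{OPT}$, which is a constant-factor approximation. $\square$

## 5 Conclusion

We have answered the question of performance guarantees raised in [1]. Under a local budget, the best efficient strategy in the worst case is to solve one nominal problem for each class of leaves, using all samples that can reach that class. Its factor for the original problem is $2^D$, and it remains optimal for every budget ratio and every bound on the returned depth. Under a global budget, no constant guarantee exists unless P = NP.

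These are worst-case results, and the running times are polynomial only for fixed depth. We have not tested recursion (1) experimentally. For $\sigma>1$ we determine $\ln\alpha(D,D,\sigma)$ up to constant factors, and a closed form remains open. Finally, the trees of Theorem 3.3 are too deep to be read by a user. It would be useful to know how much of their advantage remains with only a few additional levels.
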